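# Exact asymptotic complexity of concave maximization in relative scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study black-box maximization of a nonnegative concave function, with relative accuracy $\delta\in(0,1]$, over a set with a $\nu$-self-concordant barrier. Nesterov's barrier subgradient method solves this problem in $O(\nu\delta^{-2}\ln^2(2\nu/\delta))$ oracle calls. We show that $\lceil c_*\nu/\delta^2\rceil$ calls suffice, where
$$c_*=\min_{0<\rho<1}\frac{2}{\rho^2}\ln\frac1{1-\rho}=4.9108\ldots$$
Our main result is that this constant is exact as $\nu\to\infty$ and $\delta\to0$, even for randomized methods. The lower bound comes from a new barrier, defined on a tree, in a space of very large dimension. We also treat positive semidefinite $n\times n$ matrices of unit trace, for which $\nu=n$. There the complexity is $(1+o(1))\,n/(e^{\delta/2}-1)^2$, provided that $n\delta^2/\ln n\to\infty$. For small $\delta$ this gives the constant 4, so the semidefinite cone is not the worst case.

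**Keywords:** convex optimization, self-concordant barriers, relative accuracy, black-box methods, lower complexity bounds, random matrices.

## 1 Introduction

**Motivation.** Let $Q$ be a closed convex set without straight lines, and let $F$ be a $\nu$-self-concordant barrier for it. Let $P\subseteq Q$ be a convex compact set with $P_0=P\cap\operatorname{int}Q\ne\emptyset$. Nesterov [14] considered the problem
$$\text{Find }\ \psi_*=\sup_{x\in P}\psi(x),\tag{1.1}$$
where $\psi:Q\to[0,\infty)$ is concave and positive on $\operatorname{int}Q$. Call $x\in P$ a *$\delta$-solution* if $\psi(x)\ge e^{-\delta}\psi_*$. His barrier subgradient method finds one in a number of steps that depends only on $\nu$ and $\delta$. No Lipschitz constant, diameter or dimension enters the bound. It is therefore natural to ask for the best possible function of these two arguments.

In our model, a method knows $Q$, $F$, $P$ and $\delta$, and may use randomization. It generates $N$ test points in $P_0$, and its answer is the best of them. At each test point the oracle reports the value of $\psi$ and the set of all its supergradients. The *complexity* of $(Q,P)$ is the least $N$ for which some method finds a $\delta$-solution with probability at least $1/2$, for every $\psi$. Let $\mathcal N(\nu,\delta)$ be the largest complexity over all $(Q,P)$, in all dimensions. Our upper bounds are deterministic and need just one supergradient per step. Our lower bounds use only the locality of the oracle.

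The closest earlier results fall into four groups.

- **Barrier regularization.** Theorem 3 in [14] gives $\mathcal N(\nu,\delta)=O(\nu\delta^{-2}\ln^2(2\nu/\delta))$. Related online schemes were studied for general sets [1], for the ball [16], and for the simplex and density matrices [19]. Their bounds also contain logarithmic factors.
- **Online lower bounds.** Li and Tseng [10] bound from below the regret for logarithmic loss on density matrices. Their objective changes at every step, so this is not a lower bound for (1.1).
- **Sparsification.** Sums of $n\times n$ positive semidefinite matrices have $\epsilon$-approximations with $O(n/\epsilon^2)$ terms [3, 5]. For extensions to cones with barriers, see [17, 8] and the references there. Srivastava and Trevisan [18] proved that the constant of [3] is optimal in an online sparsification game. That result concerns a condition number, and their adversary does not have to be consistent with a single objective function.
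- **Exact oracle complexity.** Sharp constants are known for Lipschitz and for smooth convex functions in Euclidean space [7, 6]. We know of no such result for (1.1).

We prove that
$$\lim_{\nu\to\infty,\ \delta\to0}\ \frac{\delta^2}{\nu}\,\mathcal N(\nu,\delta)=c_*\stackrel{\rm def}{=}\min_{0<\rho<1}\frac{2}{\rho^2}\ln\frac1{1-\rho},\tag{1.2}$$
with no relation imposed between $\nu$ and $\delta$. The upper bound needs only a small change in the method of [14]. The lower bound needs a new feasible set, since the simplex and the set of density matrices have complexity at most $\lceil4\nu/\delta^2\rceil$.

**Contents.** Section 2 gives the optimal method. In Section 3 we construct the extremal barrier, and in Section 4 we derive the lower bound in (1.2). Section 5 determines the asymptotic complexity for density matrices, the domain of the semidefinite relaxation in [14]. Section 6 discusses consequences and limitations. One calculus lemma is proved in the Appendix.

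**Notation.** A $\nu$-self-concordant barrier is a convex function $F\in C^3(\operatorname{int}Q)$ that tends to infinity at the boundary and satisfies, along every direction,
$$|D^3F|\le2(D^2F)^{3/2},\qquad (DF)^2\le\nu D^2F .$$
Put $\|\xi\|_x=\langle\nabla^2F(x)\xi,\xi\rangle^{1/2}$ and $\omega(r)=r-\ln(1+r)$. For $x,z\in\operatorname{int}Q$, $y\in Q$ and $\rho\in[0,1)$, we have
$$\|\xi\|_x<1\ \Rightarrow\ x+\xi\in\operatorname{int}Q,\tag{1.3}$$
$$F(z)\ge F(x)+\langle\nabla F(x),z-x\rangle+\omega(\|z-x\|_x),\tag{1.4}$$
$$F(x+\rho(y-x))\le F(x)-\nu\ln(1-\rho).\tag{1.5}$$
These are Theorems 4.1.5 and 4.1.7 in [13] and inequality (2.3.3) in [15]. The Euclidean norm is $|\cdot|$, and $\nabla\psi(x)$ is any supergradient. For symmetric matrices, $\langle X,Y\rangle=\operatorname{tr}XY$.

## 2 Barrier subgradient scheme with extrapolation

Let $\rho=0.7153\ldots$ be the minimizer in (1.2), and let $\alpha=1-\rho<0.3$. Define
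$$x_0=\arg\min_{x\in P_0}F(x),\qquad P_\rho=x_0+\rho(P-x_0)\subseteq P_0 .$$
We run the scheme of [14] on the smaller set $P_\rho$, but call the oracle at an extrapolated point. For $\delta\in(0,1]$, set
$$t=\rho\delta,\qquad\theta=\frac t{1+t},\qquad\tau=\frac{\delta^3}{40}.$$
The parameter $\tau$ only serves to keep the test points in $P_0$.

> **Method (2.1)**
>
> **Initialization:** Let $s_0$ be the zero affine function.
>
> **Iteration** ($k\ge1$):
>
> 1. Compute $z_k=\arg\max_{z\in P_\rho}\{\theta s_{k-1}(z)-F(z)\}$.
> 2. Set $p_k=x_0+(z_k-x_0)/\rho$ and $x_k=(1-\tau)p_k+\tau x_0$.
> 3. Call the oracle at $x_k$ and set $s_k=s_{k-1}+l_k$, where
> $$l_k(x)=\frac{\psi(x_k)+\langle\nabla\psi(x_k),x-x_k\rangle}{\psi(x_k)+\langle\nabla\psi(x_k),z_k-x_k\rangle}.$$

The denominator is at least $\psi(z_k)>0$.

**Theorem 1** *If $\delta\in(0,1]$ and $N\ge c_*\nu/\delta^2$, then one of the points $x_1,\dots,x_N$ is a $\delta$-solution.*

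**Proof:**
The function $l_k$ is nonnegative on $Q$, and $l_k(z_k)=1$. By (1.3), $l_k(z)\le1+\|z-z_k\|_{z_k}$ for all $z$. Let
$$U_k=\max_{z\in P_\rho}\{\theta s_k(z)-F(z)+F(x_0)\},\qquad U_0=0.$$
The optimality condition for $z_k$ and (1.4) give
$$U_k-U_{k-1}\le\sup_{r\ge0}\{\theta(1+r)-\omega(r)\}=-\ln(1-\theta)\le\theta\left(1+\tfrac t2\right).$$
Therefore the function $\bar s=s_N/N$ satisfies
$$\bar s(z)\le1+\frac t2+\frac{F(z)-F(x_0)}{\theta N},\qquad z\in P_\rho.\tag{2.2}$$

Let $\pi=\frac1N\sum_kl_k(p_k)$. Since $z_k=\rho p_k+\alpha x_0$, we have
$$\rho\pi+\alpha\bar s(x_0)=1.\tag{2.3}$$
Taking $z=x_0$ in (2.2), we get $\pi\ge1-\alpha\delta/2$.

Now take $y\in P$ and $z=\rho y+\alpha x_0$. By (1.5),
$$F(z)-F(x_0)\le\nu\ln\tfrac1\alpha=\tfrac12c_*\nu\rho^2\le\tfrac12Nt^2 .$$
Hence $\bar s(z)\le1+t+t^2/2$. Subtracting (2.3), we obtain $\bar s(y)-\pi\le\delta+\rho\delta^2/2$. Thus
$$\frac{\bar s(y)}{\pi}\le1+\frac{\delta+\rho\delta^2/2}{1-\alpha\delta/2}=1+\delta+\frac{\delta^2}2+\frac{\alpha\delta^3/4}{1-\alpha\delta/2}\le(1-\tau)e^\delta .$$
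The last step holds because the final fraction is at most $0.09\,\delta^3$, and $\frac16-\frac e{40}>0.09$.

Since $l_k(x_k)\ge(1-\tau)l_k(p_k)$, it follows that $\sum_kl_k(y)\le e^\delta\sum_kl_k(x_k)$. By concavity, $l_k(y)\ge l_k(x_k)\psi(y)/\psi(x_k)$. Hence $\psi(y)\le e^\delta\max_k\psi(x_k)$. $\square$

## 3 A self-concordant barrier on a tree

We first explain the idea informally. A hard set should contain many points with $N$ nonzero coordinates, each of size about $a$, while no coordinate can go much below $-1$. By (1.3), the barrier then needs curvature at least about one in every coordinate.

Along a ray to one of these points, the barrier should grow like $f(\rho)=-\nu\ln(1-\rho)$. If it depended only on $|x|$, its curvature across the ray would be $f'(\rho)/(Na^2\rho)$. This allows only $Na^2\le4\nu$. On a tree, a coordinate can instead read the value of $\rho$ from its ancestors. We use this to give it curvature at least about $2f(\rho)/(Na^2\rho^2)$, which allows $Na^2\approx c_*\nu$.

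### 3.1 Construction

Fix $\eta\in(0,\frac1{30}]$. In this section and in the Appendix, $C$ denotes constants that depend only on $\eta$. Put $w=\sqrt{1+2\eta}$, and define on $(-w,w)$ the even functions $d$ and $\zeta$ by
$$d(u)=1+\eta-\sqrt{\eta^2+u^2},\qquad\zeta''=d^{-2},\quad\zeta(0)=\zeta'(0)=0 .$$

**Lemma 1** *We have $\zeta(u)\ge u^2/2$, and $\zeta(u)\to\infty$ as $|u|\to w$. If $|u|\le\eta$, then $\zeta(u)\le(1+\eta)u^2/2$. The function $q(u,m)=\zeta(u)/m$ is convex on $(-w,w)\times(0,\infty)$. Its derivatives at $(u,m)$ along any direction $(\xi,\sigma m)$ satisfy*
$$|q'''|\le2(1+\eta)\sqrt m\,(q'')^{3/2}+C|\sigma|\,q''.\tag{3.1}$$

The proof is in the Appendix.

Choose a real number $\kappa\ge1$ and integers $L\ge1$, $D\ge2$. Set
$$B=\lceil\eta^{-2}\rceil,\qquad M=BL,\qquad\gamma=\frac\eta L,\qquad a=(1-\eta)\sqrt{\frac{c_*\kappa}L}.\tag{3.2}$$
Consider the complete $D$-ary tree of depth $M$ with root $o$. A vertex $v\ne o$ has depth $|v|$ and parent $v^-$, and carries a variable $x_v$. Define affine functions $m_v(x)$ by
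$$m_o=1-\tfrac52\eta,\qquad m_v=(1-2\gamma)m_{v^-}+\gamma\left(\frac{2x_v}a+\eta\right).\tag{3.3}$$
Thus $m_v$ is essentially a moving average of $x/a$ along the path to $v$.

Let $\Omega_0$ be the open convex set on which $|x_v|<w$ and $m_v>0$ for all $v\neq o$. On this set, put $h_0=m_o$ and, for $1\le t\le M$,
$$H_t=\frac2{a^2}\sum_{|v|=t}q(x_v,m_{v^-}),\qquad h_t=(1-\gamma)h_{t-1}+\gamma(H_t+\eta).\tag{3.4}$$
By Lemma 1, these functions are smooth, nonnegative and convex. Finally, let
$$f_0(x)=\frac{|x|^2}{Ma^2},\qquad f_b=h_{bL}\quad(1\le b\le B),$$
$$\kappa_0=\dots=\kappa_{B-1}=\kappa,\qquad\kappa_B=2\kappa/\eta,$$
and define
$$\Omega=\{x\in\Omega_0:\ f_b(x)<1,\ 0\le b\le B\},\qquad\Phi=-\sum_{b=0}^B\kappa_b\ln(1-f_b).\tag{3.5}$$
The set $\Omega$ is open, convex and bounded, and it contains the origin.

### 3.2 Two estimates

When we differentiate $\Phi$, the derivative of $q(x_v,m_{v^-})$ appears with the coefficient
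$$K_v=\frac{2\gamma}{a^2}\sum_{b:\ bL\ge|v|}\frac{\kappa_b(1-\gamma)^{bL-|v|}}{1-h_{bL}} .$$
The next lemma supplies the required curvature. It is the place where $c_*$ enters.

**Lemma 2** *On $\Omega$ we have $K_v\ge m_{v^-}$ for every $v\neq o$.*

**Proof:**
Let $t=|v|$, $m=m_{v^-}$ and $u=x_v/a$. Then $H_t\ge u^2/m\ge2u-m$. By (3.3) and (3.4),
$$h_t-m_v\ge(1-\gamma)(h_{t-1}-m).$$
By induction on the depth, $m_v\le h_{|v|}$ for all vertices. In particular, $m\le h_{t-1}$.

Put $r=(1-\gamma)^L$, so that $\eta/2\le1-r\le\eta$. Number the indices $b$ with $bL\ge t$ by $j=1,\dots,J$ in increasing order. Then $bL-t+1\le jL$, and hence
$$(1-\gamma)^{bL-t}\ge r^j,\qquad1>h_{bL}\ge r^jh_{t-1}\ge r^jm .$$
Since $\kappa_B\ge\kappa/(1-r)$, the last term dominates the tail of an infinite series:
$$\frac{\kappa_Br^J}{1-r^Jm}\ge\kappa\sum_{j\ge J}\frac{r^j}{1-r^jm}.$$
Also,
$$\int_{r^{j+1}m}^{r^jm}\frac{dz}{1-z}\le\frac{\eta\,r^jm}{1-r^jm}.$$
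Using the definition of $c_*$ and then (3.2), we conclude that
$$K_v\ge\frac{2\gamma\kappa}{a^2m}\sum_{j\ge1}\frac{r^jm}{1-r^jm}\ge\frac{2\kappa}{La^2m}\ln\frac1{1-rm}\ge\frac{c_*\kappa r^2}{La^2}\,m\ge m.\qquad\square$$

The function $\Phi$ has no separate barrier terms for the many constraints $m_v>0$. The drift $\eta$ in (3.3) makes them unnecessary.

**Lemma 3** *Let $\mu=\frac12\exp(-4\eta B-4B/\eta)$. If $\kappa\ge4/\mu$, then $m_v\ge\mu$ on $\Omega$ for every $v$, and $\Phi$ tends to infinity at the boundary of $\Omega$.*

**Proof:**
For $1\le b\le B$, we have $\gamma\sum_{(b-1)L<t\le bL}H_t\le h_{bL}/(1-\eta)\le2$. Hence
$$\gamma\sum_{t=1}^MH_t\le2B.\tag{3.6}$$
Fix a path from the root. Write $m_i$ and $au_i$ for the values of $m_v$ and $x_v$ at its vertex of depth $i$. Put $e_i=\gamma u_i^2/(\eta m_{i-1})$. By (3.6), (3.2) and $|au_i|<w$,
$$\sum_ie_i\le\frac{2B}\eta,\qquad e_i\le\frac1{\kappa m_{i-1}} .$$
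The inequality $2u+\eta\ge-u^2/\eta$ gives $m_i\ge(1-2\gamma-e_i)m_{i-1}$.

Suppose that $m_0,\dots,m_{t-1}\ge\mu$. Then $2\gamma+e_i\le\frac12$ for $i\le t$. Since $1-z\ge\exp(-2z)$ on $[0,\frac12]$ and $\gamma M=\eta B$, we get
$$m_t\ge m_0\exp(-4\gamma M-4B/\eta)\ge\mu.$$
This proves the first claim by induction.

Now let points of $\Omega$ converge to a boundary point $\bar x$. The functions $m_v$ stay bounded and at least $\mu$. By (3.6), all values $\zeta(x_v)$ stay bounded as well. Hence $\bar x\in\Omega_0$, and so $f_b(\bar x)=1$ for some $b$. All terms of $\Phi$ are nonnegative, so $\Phi\to\infty$. $\square$

### 3.3 Self-concordance

**Theorem 2** *There is a number $\bar\kappa(\eta)$ such that, for $\kappa\ge\bar\kappa(\eta)$ and all $L$ and $D$, the function $F=(1+2\eta)^2\Phi$ is a self-concordant barrier for $Q=\operatorname{cl}\Omega$ with parameter*
$$\nu=(1+2\eta)^2\kappa\,(B+2/\eta)\le(1+2\eta)^3\kappa B.\tag{3.7}$$

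**Proof:**
Assume that $\kappa\ge4/\mu$. Fix $x\in\Omega$ and a direction $\xi\ne0$, and denote derivatives along $\xi$ by primes. For $i=1,2,3$, put $G_{b,i}=\kappa_bf_b^{(i)}/(1-f_b)$. Then $G_{b,2}\ge0$, and
$$\Phi'=\sum_bG_{b,1},\qquad\Phi''=\sum_b\left[G_{b,2}+\frac{G_{b,1}^2}{\kappa_b}\right],$$
$$\Phi'''=\sum_b\left[G_{b,3}+\frac{3G_{b,1}G_{b,2}}{\kappa_b}+\frac{2G_{b,1}^3}{\kappa_b^2}\right].$$
By the Cauchy–Schwarz inequality,
$$(\Phi')^2\le\kappa(B+2/\eta)\,\Phi''.\tag{3.8}$$

We have $\Phi''\ge G_{0,2}\ge2\kappa|\xi|^2/(Ma^2)>0$. Scale $\xi$ so that $\Phi''=1$. Then $|\xi|\le a\sqrt{M/\kappa}$ and $|G_{b,1}|/\kappa_b\le\kappa^{-1/2}$. Write $q_v=q(x_v,m_{v^-})$. Since $G_{0,3}=0$ and $\sum_{b\ge1}G_{b,i}=\sum_vK_vq_v^{(i)}$, we obtain
$$|\Phi'''|\le\sum_vK_v|q_v'''|+\frac3{\sqrt\kappa},\qquad\sum_vK_vq_v''\le1.\tag{3.9}$$

Each $m_v$ depends on at most $M$ variables, with coefficients between $0$ and $2\gamma/a$. By Lemma 3,
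$$\frac{|m_v'|}{m_v}\le\frac{2\gamma\sqrt M\,|\xi|}{a\mu}\le\frac{2\eta B}{\mu\sqrt\kappa}=\frac C{\sqrt\kappa}.$$
Therefore (3.1) and Lemma 2 give
$$K_v|q_v'''|\le2(1+\eta)(K_vq_v'')^{3/2}+\frac C{\sqrt\kappa}K_vq_v''.$$
Summing over $v$ and using (3.9), we get $|\Phi'''|\le2(1+\eta)+C/\sqrt\kappa$. This is at most $2(1+2\eta)$ once $\kappa$ exceeds a threshold that depends only on $\eta$.

Hence $|F'''|\le2(F'')^{3/2}$. Inequality (3.8) gives the parameter (3.7), and Lemma 3 gives the behavior at the boundary. $\square$

## 4 Lower complexity bound

We first check that every path of the tree gives a feasible point.

**Lemma 4** *Assume that $a\le\eta$. Let $o,v_1,\dots,v_M$ be a path from the root to a leaf. Define $y_{v_t}=(1-3\eta)a$ for all $t$, and $y_v=0$ off the path. Then $y\in\Omega$.*

**Proof:**
By (3.3), $m_v(y)=1-\frac52\eta$ on the path, and $m_v(y)>0$ off it. So $y\in\Omega_0$. Clearly $f_0(y)<1$. By Lemma 1,
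$$H_t(y)\le\frac{(1+\eta)(1-3\eta)^2}{1-\frac52\eta}\le(1+\eta)(1-3\eta)\le1-2\eta.$$
Hence $h_t(y)\le1-\eta$ for all $t$. $\square$

We now hide a path in a minimum of affine functions with increasing offsets. This is a classical device (see [12]).

**Theorem 3** *For every $\eta\in(0,\frac1{30}]$ there is a number $\bar\nu(\eta)$ with the following property. Let $\nu\ge\bar\nu(\eta)$, and let $N\ge c_*\nu/\eta^2$ be an integer. Then there is a compact set $P=Q$ with a $\nu$-self-concordant barrier such that, for every randomized method, some objective $\psi$ in (1.1) forces*
$$\ln\frac{\psi_*}{\max_{j\le N}\psi(x^j)}\ge(1-13\eta)\sqrt{\frac{c_*\nu}N}\tag{4.1}$$
*with probability at least $1-\eta$. Here $x^1,\dots,x^N$ are the test points of the method.*

**Proof:**
Define $\kappa$ by the equality in (3.7), and let $L=\lceil N/B\rceil$. If $\bar\nu(\eta)$ is large enough, then $\kappa\ge\bar\kappa(\eta)$ and $N\le M\le(1+\eta)N$. Take $Q$ from Theorem 2, with $D$ to be chosen below. Since $a^2=(1-\eta)^2c_*\kappa B/M$, we have
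$$\frac{1-\eta}{(1+2\eta)^2}\sqrt{\frac{c_*\nu}N}\le a\le\sqrt{\frac{c_*\nu}N}\le\eta.\tag{4.2}$$

Choose a path $o,v_1,\dots,v_M$ uniformly at random. With $s=\eta a/(4M)$, define
$$\psi^j(x)=1+\eta+\min_{1\le t\le j}\{x_{v_t}+3ts\},\qquad\psi=\psi^M.$$
These functions are concave. They are positive on $Q$, since $|x_v|\le w\le1+\eta$ there. By Lemma 4,
$$\psi_*\ge1+\eta+(1-3\eta)a.$$

Consider an auxiliary run of the method, in which the $j$th call is answered for the function $\psi^j$. Its $j$th test point $x^j$ depends only on $v_1,\dots,v_{j-1}$ and on the random choices of the method. Given these data, each $v_t$ with $t\ge j$ is uniformly distributed on a set of at least $D$ vertices. At most $Ma^2/s^2$ coordinates of $x^j$ exceed $s$ in absolute value. So, for $D\ge M^3a^2/(\eta s^2)$, the event
$$|x^j_{v_t}|\le s\quad\text{for all }1\le j\le N,\ \ j\le t\le M\tag{4.3}$$
has probability at least $1-\eta$.

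Suppose that (4.3) holds. For $t>j$,
$$x^j_{v_t}+3ts\ge(3j+2)s>(3j+1)s\ge x^j_{v_j}+3js.$$
Thus $\psi=\psi^j$ in a neighborhood of $x^j$. By induction on $j$, the auxiliary run coincides with the true run on $\psi$. Moreover, $\psi(x^j)\le1+\eta+\eta a$ for all $j\le N$. The left-hand side of (4.1) is therefore at least
$$\ln\left(1+\frac{(1-4\eta)a}{1+2\eta}\right)\ge\frac{(1-4\eta)a}{(1+2\eta)^2}\overset{(4.2)}{\ge}(1-13\eta)\sqrt{\frac{c_*\nu}N}.$$
The probability bound holds on average over the paths, so it holds for some fixed path. $\square$

**Corollary 1** *For every $\epsilon>0$ there are $\nu_0$ and $\delta_0>0$ such that*
$$(1-\epsilon)\frac{c_*\nu}{\delta^2}\le\mathcal N(\nu,\delta)\le\left\lceil\frac{c_*\nu}{\delta^2}\right\rceil\qquad\text{for all }\nu\ge\nu_0,\ \ 0<\delta\le\delta_0 .$$

**Proof:**
The upper bound is Theorem 1. Choose $\eta\le\frac1{30}$ with $(1-14\eta)^2\ge1-\epsilon$, and set $\nu_0=\max\{1,\bar\nu(\eta)\}$ and $\delta_0=\eta/4$. Theorem 3 applies to $N=\lfloor(1-14\eta)^2c_*\nu/\delta^2\rfloor$, and the right-hand side of (4.1) exceeds $\delta$. Hence $\mathcal N(\nu,\delta)\ge N+1$. $\square$

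## 5 The semidefinite cone

Let $Q$ be the cone of real positive semidefinite $n\times n$ matrices, with $F(X)=-\ln\det X$ and $\nu=n$. Let $P=\{X\in Q:\operatorname{tr}X=1\}$. Denote the complexity of this pair by $\mathcal S(n,\delta)$.

### 5.1 Upper bound

The following argument adapts the upper-barrier step of [3, 5] to our oracle.

**Theorem 4** *For all $n$ and all $\delta>0$, we have $\mathcal S(n,\delta)\le\lceil n/(e^{\delta/2}-1)^2\rceil\le\lceil 4n/\delta^2\rceil$.*

**Proof:**
Given $N$, let $\theta=\sqrt n/(\sqrt n+\sqrt N)$ and $S_0=(n/\theta)I$. At step $k$, put
$$R=\left(S_{k-1}+\frac I{1-\theta}\right)^{-1},\qquad X_k=(1-\theta)\frac{R^2}{\operatorname{tr}R^2}+\theta\frac R{\operatorname{tr}R}.$$
The oracle at $X_k$ gives an affine majorant $c+\langle g,X\rangle$ of $\psi$ that is exact at $X_k$. It is nonnegative on $Q$, so $c\ge0$ and $g\succeq0$. Let
$$G_k=(g+cI)/\psi(X_k),\qquad S_k=R^{-1}-G_k.$$
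Then $G_k\succeq0$, $\langle G_k,X_k\rangle=1$, and $\psi(Y)\le\psi(X_k)\langle G_k,Y\rangle$ for $Y\in P$.

We show by induction that $S_k\succ0$ and $\operatorname{tr}S_k^{-1}\le\theta$. This holds for $k=0$. If it holds for $k-1$, then
$$\operatorname{tr}R+\frac{\operatorname{tr}R^2}{1-\theta}\le\operatorname{tr}S_{k-1}^{-1}\le\theta.$$
Put $A=R^{1/2}G_kR^{1/2}$ and $b=\operatorname{tr}A$. The equality $\langle G_k,X_k\rangle=1$ gives
$$0<(1-\theta)\frac{\langle G_k,R^2\rangle}{\operatorname{tr}R^2}\le1-b.$$
Hence $A\preceq bI\prec I$ and $(I-A)^{-1}\preceq I+A/(1-b)$. It follows that $S_k\succ0$ and
$$\operatorname{tr}S_k^{-1}\le\operatorname{tr}R+\frac{\langle G_k,R^2\rangle}{1-b}\le\operatorname{tr}R+\frac{\operatorname{tr}R^2}{1-\theta}\le\theta.$$

The inequality $S_N\succ0$ means that $\sum_kG_k\prec(\sqrt n+\sqrt N)^2I$. Therefore $\psi_*\le(1+\sqrt{n/N})^2\max_k\psi(X_k)$, which proves the claim. $\square$

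With diagonal matrices, the same proof applies to the standard simplex in $Q=\mathbb R^n_+$.

### 5.2 Lower bound

We use two known facts.

**(a)** Let $V$ be an $n\times N$ matrix with independent standard Gaussian entries. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $VV^T/N$. Suppose that $n\to\infty$ and $y=\sqrt{n/N}\to\bar y\in[0,1]$. Then the empirical distribution of the numbers $(\lambda_j-1)/y$ converges weakly, in probability, to a law whose support has right endpoint $2+\bar y$. See [11] for $\bar y>0$ and [2] for $\bar y=0$.

**(b)** Let $\Pi$ be the orthogonal projector onto a uniformly random $k$-dimensional subspace of $\mathbb R^N$. For a fixed unit vector $z$ and $s\in(0,1)$, the event $|\Pi z|^2\le(1-s)k/N$ has probability at most $\exp(-ks^2/4)$. This follows from Lemma 2.2 in [4].

**Theorem 5** *Let $n\to\infty$, and let $\delta=\delta_n\in(0,1]$ satisfy $n\delta^2/\ln n\to\infty$. Then*
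$$\mathcal S(n,\delta)=(1+o(1))\,\frac n{(e^{\delta/2}-1)^2}.$$

**Proof:**
Fix $\epsilon\in(0,\frac14)$, and put $N=\lfloor(1-\epsilon)n/(e^{\delta/2}-1)^2\rfloor$ and $y=\sqrt{n/N}$. For large $n$ we have $n<N\le n^2$, and
$$e^\delta\le(1+\sqrt{1-\epsilon}\,y)^2\le(1+y)^2-\epsilon y,\qquad\sqrt{\ln n/n}=o(y).\tag{5.1}$$
By Theorem 4, it suffices to show that $\mathcal S(n,\delta)>N$ for large $n$. Passing to subsequences, we may assume that $y$ converges.

Let $g_1,\dots,g_N$ be the columns of $V$, and let $\beta=\sqrt{n\ln n}$. Define
$$\psi_i(X)=g_i^TX(I+\beta X)^{-1}g_i,\qquad\psi=\min_{i\le N}\psi_i .$$
These functions are concave on $Q$, because $\beta X(I+\beta X)^{-1}=I-(I+\beta X)^{-1}$. They are nonnegative on $Q$ and, almost surely, positive on its interior.

*Values at the test points.* For fixed $X\in P$,
$$\mathbb E\,e^{\beta\psi_i(X)/2}=\det(I+\beta X)^{1/2}\le e^{\beta/2}.$$
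By Markov's inequality,
$$\Pr\{\psi_i(X)>1+6\beta^{-1}\ln N\}\le N^{-3}.\tag{5.2}$$

Fix the random choices of the method, and let $X_t$ be its test points. For a proper subset $J$ of the indices, let $X_t^J$ be its test points on the objective $\min_{i\notin J}\psi_i$. These are independent of the vectors $g_i$, $i\in J$. Call $i$ *active* at step $t$ if $\psi_i(X_t)=\psi(X_t)$. If no index of $J$ is active before step $t$, then $X_t=X_t^J$ by locality of the oracle.

If two indices $i\ne j$ first become active at the same step $t$, then $\psi_i$ and $\psi_j$ agree at $X_t^{\{i,j\}}$. This has probability zero. So, almost surely, for every $t\le N$ some index $i$ has not been active before step $t$. For this index, $\psi(X_t)\le\psi_i(X_t^{\{i\}})$. Applying (5.2) to all $N^2$ pairs $(i,t)$, we get
$$\max_{t\le N}\psi(X_t)\le1+6\beta^{-1}\ln N=1+o(y)\tag{5.3}$$
with probability at least $1-1/N$.

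*The optimal value.* All estimates below hold with probability tending to one. By (a), there is a constant $c\in(0,1)$ such that $k=\lceil cn\rceil$ satisfies
$$\lambda_k\ge(1+y)^2-\epsilon y/2\ge1.$$
By the law of large numbers, $\sum_j\lambda_j\le2n$. Let $u_j$ be orthonormal eigenvectors corresponding to the $\lambda_j$, and put
$$X_*=\chi\sum_{j\le k}\frac{u_ju_j^T}{\lambda_j}\in P,\qquad\chi=\Big(\sum_{j\le k}\lambda_j^{-1}\Big)^{-1}.$$
The number $k\chi$ is the harmonic mean of $\lambda_1,\dots,\lambda_k$, so $\lambda_k\le k\chi\le2n/k$. Hence $X_*\preceq\chi I$ and $\beta\chi=O(\sqrt{\ln n/n})=o(y)$.

Let $\Pi$ project onto the span of the first $k$ right singular vectors of $V$. By rotational invariance, this subspace is uniformly distributed. The singular value decomposition gives $g_i^TX_*g_i=\chi N|\Pi e_i|^2$, where $e_i$ is the $i$th coordinate vector. Apply (b) to every $e_i$, with $s=\sqrt{8\ln N/k}=o(y)$. We obtain
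$$\psi_*\ge\psi(X_*)\ge\frac{(1-s)\lambda_k}{1+\beta\chi}\ge(1+y)^2-\frac{\epsilon y}2-o(y).$$

Together with (5.1) and (5.3), this shows that the probability of finding a $\delta$-solution, averaged over $V$, tends to zero uniformly over all methods. So for large $n$, every method succeeds with probability below $1/2$ on some fixed $V$. $\square$

## 6 Discussion

The set of Section 3 also limits the other two main results of [14].

- **Bounded local norms.** By Lemma 5 in [14], the supergradients of $\ln\psi$ have dual local norm at most one. So, under the assumptions of Theorem 3, inequality (4.1) bounds from below the absolute error on the class $\mathcal B_1(P)$ of that paper.
- **Online optimization.** Take the production functions $1+\eta+x_{v_k}$, $k=1,\dots,N$, each revealed completely at the end of its period. The proof of (4.3) applies without change. Hence, under the same assumptions, no strategy can guarantee a loss in average logarithmic growth below $(1-13\eta)\sqrt{c_*\nu/N}$, compared with the best static strategy.

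For these two problems we have proved only lower bounds, and their exact constants may exceed $c_*$.

The lower bound in Corollary 1 is asymptotic. The threshold $\bar\nu(\eta)$ given by the proof is very large, and the dimension of the extremal set is at least exponential in $N$. Some growth of the dimension is unavoidable, since cutting-plane methods converge linearly in any fixed dimension. We do not know whether $c_*$ can be approached in dimension polynomial in $N$. Theorem 5 shows that the constant 4 can.

## 7 Appendix: Proof of Lemma 1

Near $u=0$, the function $q$ behaves like $u^2/(2m)$. Sums of such terms over a tree resemble the dilated prox-functions of [9], where the denominator is the parent variable rather than a moving average.

Since $d$ and $\zeta$ are even, it suffices to verify their properties for $u\in[0,w)$. The function $d$ is concave and decreasing there, with $d(0)=1$, $d(w)=0$ and $|d'|\le1$. Hence
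$$\frac{w-u}w\le d(u)\le\min\{1,\,w-u\}.\tag{7.1}$$
This gives $\zeta(u)\ge u^2/2$, and $\zeta(u)\to\infty$ as $u\to w$. For $u\le\eta$ we have $d(u)\ge1-(\sqrt2-1)\eta$, so $\zeta''(u)\le1+\eta$. The statements on $\zeta$ follow.

Put $\lambda=d\,\zeta'$ and $\Delta=2\zeta-\lambda^2$. Note that $\zeta'''=-2d'/d^3$. Then $\Delta(0)=0$ and
$$\Delta'=\frac{(\zeta')^2\zeta'''}{(\zeta'')^2}>0\quad\text{on }(0,w).$$
So $\Delta$ is positive and increasing on $(0,w)$. As $u\to0$, we have $\Delta\sim u^4/(2\eta)$ and $|d'||\lambda|^3\sim u^4/\eta$. By (7.1), $\zeta'(u)\le w^2/(w-u)$, and therefore $|\lambda|\le w^2$. These facts show that
$$|d'|\,|\lambda|^3\le C\Delta\quad\text{on }(-w,w).\tag{7.2}$$

Now differentiate $q$ along $(\xi,\sigma m)$, and put $p=\xi/d-\lambda\sigma$. We get
$$mq''=\zeta''\xi^2-2\zeta'\xi\sigma+2\zeta\sigma^2=p^2+\Delta\sigma^2\ge0.$$
Thus $q$ is convex. Differentiating the identity $mq=\zeta$ three times gives
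$$mq'''=\zeta'''\xi^3-3\sigma mq''.$$
Finally, by $|d'|\le1$ and (7.2),
$$|\zeta'''\xi^3|=2|d'|\,|p+\lambda\sigma|^3\le2(1+\eta)|p|^3+C|d'|\,|\lambda\sigma|^3\le2(1+\eta)(mq'')^{3/2}+C|\sigma|\,mq''.$$
Substituting this in the previous identity and dividing by $m$, we obtain (3.1). $\square$
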